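# Limited-Memory Stochastic Quasi-Newton Methods for Nonconvex Linear Models: A $\sqrt m$ Speedup and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic quasi-Newton (SQN) methods such as SpiderSQN store $m$ curvature pairs, yet their complexity bound $O(n+\sqrt n\,\epsilon^{-2})$ is that of SPIDER, which stores none. We determine what this memory is worth for nonconvex linear models. The objective is an average of $n$ losses $\phi_i(a_i^\top x)$, with $\|a_i\|\le1$ and bounded, $\rho$-Lipschitz $\phi_i''$, plus a smooth penalty given by a first-order oracle. For $m\le n$ we give a method that stores $O(m)$ vectors and finds an $\epsilon$-stationary point after
$$O\big(n+\sqrt{n/m}\,\epsilon^{-2}+\min\{\sqrt n\,\epsilon^{-2},\,n^{3/4}\sqrt\rho\,\epsilon^{-3/2}\}\big)$$
sample reads. We prove a lower bound that matches all three terms up to logarithmic factors. It holds in high dimension $d$, for $m$ up to a constant fraction of $n$, and for every algorithm with $md$ bits of memory whose reading order is fixed in advance, possibly at random. The term $\sqrt{n/m}\,\epsilon^{-2}$ is necessary already for penalized least squares. For adaptive reading orders our lower bound is weaker by a factor of at most $m$. In the online setting with quadratic losses and a noise bound, the high-dimensional complexity is $\widetilde\Theta(\epsilon^{-3}/\sqrt m)$ for $m$ between logarithmic size and $\epsilon^{-2/3}$.

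## 1 Introduction

We consider the nonconvex linear model
$$\min_{x\in\mathbb R^d} f(x):=\mathcal L(x)+r(x),\qquad 
\mathcal L(x):=\begin{cases}\mathbb E_{i\sim\mathbb P}\,\phi_i(a_i^\top x)&\text{(online)}\\[2pt] \frac1n\sum_{i=1}^n\phi_i(a_i^\top x)&\text{(finite-sum).}\end{cases}\tag{P}$$
Here $a_i$ is a feature vector, $\phi_i$ is a scalar loss and $r$ is a penalty. Neither $\phi_i$ nor $r$ has to be convex.

For general smooth components, SPIDER [6] finds an $\epsilon$-stationary point with $O(n+\sqrt n\,\epsilon^{-2})$ stochastic gradients for finite sums and $O(\epsilon^{-3})$ online. Zhang, Huang, Deng and Huang [21] combined it with damped L-BFGS [19]. Their method, SpiderSQN, clearly outperforms first-order methods on sigmoid-loss classification, robust regression and logistic regression with a nonconvex penalty. All three are instances of (P).

The bounds in [21] nevertheless have the same order as those of SPIDER, and their constants deteriorate as the memory size $m$ grows. For general components a better order is impossible [1, 6, 13]. This leaves the question that motivates SQN methods: on problems of the form (P), can $m$ stored vectors provably reduce the number of samples read, and by how much?

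We show that they reduce the $\epsilon^{-2}$ term by a factor $\sqrt m$. Under the usual sampling schemes, no use of the same memory does essentially better. Our contributions are as follows (see also Table 1).

1. We give a limited-memory method, SketchSQN, whose dimension-free bound improves on SPIDER's when $m\gg1$ and $\rho\epsilon\sqrt n\ll1$ (Theorem 1). For penalized least squares it also lowers the leading arithmetic cost from $n^{1/2}d\epsilon^{-2}$ to $n^{1/3}d\epsilon^{-2}$, provided $\nabla r$ costs $O(d)$.
2. We prove that this bound is optimal up to logarithms, in high dimension and for $m\le cn$, among algorithms with the same memory and an oblivious reading order (Theorem 3). These algorithms may see each sample in full and use unlimited computation.
3. For arbitrary adaptive access to the data, the same lower bound holds with its $\epsilon$-dependent terms divided by $m$.
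4. For online problems with quadratic losses we obtain $\widetilde O(m\epsilon^{-2}+\epsilon^{-3}/\sqrt m)$, which is $\widetilde O(\epsilon^{-8/3})$ for $m\asymp\epsilon^{-2/3}$. In high dimension the second term is necessary (Theorems 2 and 4).

**Table 1.** Samples read to reach an $\epsilon$-stationary point, for $\rho\epsilon\sqrt n\le1$. Logarithms and the constants $L,\Delta,\sigma$ are omitted. Our online entries concern quadratic losses.

| Algorithm | Finite-sum | Online |
|---|---|---|
| SVRG [14], SQN with SVRG [19] | $n+n^{2/3}\epsilon^{-2}$ | – |
| SPIDER [6], SpiderSQN [21] | $n+n^{1/2}\epsilon^{-2}$ | $\epsilon^{-3}$ |
| **SketchSQN**, $O(m)$ vectors | $n+(n/m)^{1/2}\epsilon^{-2}+n^{3/4}\rho^{1/2}\epsilon^{-3/2}$ | $m\epsilon^{-2}+m^{-1/2}\epsilon^{-3}$ |
| **Lower bound**, $md$ bits, oblivious order, large $d$ | $n+(n/m)^{1/2}\epsilon^{-2}+n^{3/4}\rho^{1/2}\epsilon^{-3/2}$ | $m^{-1/2}\epsilon^{-3}$ |

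## 2 Preliminaries

Norms are Euclidean or spectral, and $c,C$ denote positive absolute constants. We write $\mathbb E_i$ for the average over samples and set $\Sigma=\mathbb E_i\,a_ia_i^\top$.

**Definition 1.** An algorithm finds an *$\epsilon$-stationary point* if its output satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

**Definition 2.** A *read* of sample $i$ returns $a_i$ and gives access to $\phi_i$. A *penalty query* at $x$ returns $(r(x),\nabla r(x))$.

One call to the stochastic first-order oracle for $\phi_i(a_i^\top x)+r(x)$ can be answered with one read and one penalty query. Our algorithms evaluate $\phi_i'$ at no more than four points per read. Our lower bounds allow a read to reveal all of $\phi_i$.

**Definition 3.** An algorithm with *$M$ bits of memory* has a free random seed and proceeds in steps. In each step it reads one sample, makes adaptive penalty queries, and computes without restriction. It passes only a state in $\{0,1\}^M$ to the next step, and it produces $\hat x$ in the last step. Its reading order is *oblivious* if the sequence of indices is determined by the seed. The order is *adaptive* if the next index may also depend on the state.

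Uniform mini-batches, scheduled full passes, cyclic orders and random reshuffling are all oblivious.

**Assumption 1.** $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2.** For every $i$ we have $\|a_i\|\le1$, $\phi_i\in C^2$ and $|\phi_i''|\le L$, and $\phi_i''$ is $\rho$-Lipschitz, where $\rho\in[0,\infty]$. The gradient of $r$ is $L$-Lipschitz.

**Assumption 3** (online case only). For all $x$,
$$\mathbb E_i\,\phi_i'(a_i^\top x)^2\le\sigma^2\big(1+(f(x)-f^*)/\Delta\big).$$

After the features are scaled, the three problems of [21] satisfy Assumption 2 with finite $\rho$. Quadratic losses have $\rho=0$. Assumption 3 holds with $\sigma^2=2L\Delta$ whenever $\phi_i\ge0$, $r\ge0$ and $f(0)\le\Delta$, because then $(\phi_i')^2\le2L\phi_i$.

### 2.1 Variance Reduction for Nonconvex Optimization

The recursive gradient estimator comes from SARAH [12] and SPIDER [6]. For general components its rates are optimal under mean-squared smoothness [1, 6], and the finite-sum rate is also optimal under individual smoothness [13]. With component Hessians and Lipschitz second derivatives, Shen et al. [16] reach $\widetilde O(n^{3/4}\epsilon^{-3/2})$ using full matrices. Matching bounds for higher-order oracles are given in [20]. In our setting $r$ need not have a Hessian, and only $O(m)$ vectors are kept.

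### 2.2 Low-Rank Curvature Models

The methods of [19, 21] use curvature to precondition the step, as does sketched SVRG for ridge regression [7]. Gower, Le Roux and Bach [8] proposed using Hessian approximations, including low-rank ones, as control variates for SVRG. We apply their idea to the recursive estimator and choose the subspace by Liberty's Frequent Directions [9].

### 2.3 Optimization with Limited Memory

Memory–query tradeoffs are known for nonsmooth convex optimization [2, 5, 10, 11]. Marsden et al. [10] ask for smooth counterparts that would bear on quasi-Newton methods. Sharan, Sidford and Valiant [15] prove a memory–sample tradeoff for streaming linear regression. They also ask what happens when the data sit in read-only storage and each access is charged. Theorem 3 gives polynomial gaps in that access model for regression with a black-box penalty. It does not address unpenalized regression.

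## 3 A Limited-Memory SQN Method for Finite Sums

For a step $s$, the variance of a SPIDER increment is at most $L^2s^\top\Sigma s$. Since $\operatorname{tr}\Sigma\le1$, fewer than $m$ eigenvalues of $\Sigma$ exceed $1/m$. We therefore predict the change of the gradient along $m$ directions with a stored secant model, and sample only the remainder.

**Algorithm 1 (sketch).**

1. Set $S=0$, stored in factored form.
2. For each block of at most $m$ samples, add their matrices $a_ia_i^\top$ to $S$. Then replace $S$ by the positive part of $S-\vartheta I$, where $\vartheta$ is the $(m+1)$-th largest eigenvalue of $S$ (zero if $m\ge d$).
3. Return an orthonormal basis $V$ of the range of $S$. It has at most $m$ columns.

For an anchor $\tilde x$ and a step length $\eta$, define
$$c_i=\frac{\phi_i'(a_i^\top\tilde x+\eta)-\phi_i'(a_i^\top\tilde x)}{\eta},\qquad B=\mathbb E_i\big[c_i\,a_ia_i^\top V\big].\tag{1}$$
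The slope $c_i$ is recomputed whenever sample $i$ is read.

**Algorithm 2 (SketchSQN).** The parameters are $m,\eta,b,q,q',K$. Compute $V$ by one pass of Algorithm 1 and set $x_0=0$. For $k=0,\dots,K-1$:

1. If $q'$ divides $k$, set $\tilde x=x_k$ and compute $B$ in one pass. For $q'=\infty$ this happens only at $k=0$.
2. If $q$ divides $k$, set $v_k=\nabla\mathcal L(x_k)$. Otherwise draw a batch $\xi_k$ of $b$ independent uniform indices and set
$$v_k=v_{k-1}+BV^\top s_{k-1}+\frac1b\sum_{i\in\xi_k}\Big[\phi_i'(a_i^\top x_k)-\phi_i'(a_i^\top x_{k-1})-c_i\,a_i^\top VV^\top s_{k-1}\Big]a_i.\tag{2}$$
3. Let $g_k=v_k+\nabla r(x_k)$. Set $x_{k+1}=x_k+s_k$ for any $s_k$ with
$$\|s_k\|\le\eta,\qquad\langle g_k,s_k\rangle\le-\tfrac\eta2\|g_k\|.\tag{3}$$

Output $x_\zeta$, where $\zeta$ is uniform on $\{0,\dots,K-1\}$.

The default step is $s_k=-\eta g_k/\|g_k\|$, or zero if $g_k=0$. A rescaled L-BFGS direction may be used whenever it satisfies (3). The improvement that we prove comes from (2).

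## 4 A Limited-Memory SQN Method for Online Problems

In the online setting we take $\rho=0$. Then $c_i$ does not depend on the anchor, so $B$ is built once. Put $n=\lceil1280\sigma^2/\epsilon^2\rceil$. Online SketchSQN is Algorithm 2 with all batches drawn from $\mathbb P$ and with passes replaced by fresh samples:

- Algorithm 1 uses $\lceil8(m+1)\ln(2md)\rceil$ samples.
- $B$ is an average over $mn$ samples.
- When $q$ divides $k$, $v_k$ is an average over $n$ samples.

## 5 Convergence Analysis

All proofs are in the appendices. Both algorithms use
$$\nu=\frac L{\sqrt m}+\min\Big\{L,\sqrt{\rho\epsilon\sqrt n}\Big\},\quad
\eta=\frac\epsilon{16L},\quad 
b=\Big\lceil\frac{5\nu\sqrt n}L\Big\rceil,\quad 
q=\Big\lceil\frac{L\sqrt n}{5\nu}\Big\rceil,\quad 
K=\Big\lceil\frac{128L\Delta}{\epsilon^2}\Big\rceil.$$
We set $q'=\lceil\nu/(\rho\eta)\rceil$ if $0<\rho\epsilon\sqrt n<L^2$, and $q'=\infty$ otherwise. Write
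$$\mathcal N_1=\sqrt{\frac nm}\,\frac{L\Delta}{\epsilon^2},\qquad 
\mathcal N_2=\min\Big\{\frac{\sqrt n\,L\Delta}{\epsilon^2},\ \frac{n^{3/4}\sqrt\rho\,\Delta}{\epsilon^{3/2}}\Big\}.$$

### 5.1 The Finite-Sum Method

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\epsilon^2\le L\Delta$ and $1\le m\le n$. Algorithm 2 finds an $\epsilon$-stationary point with $O(n+\mathcal N_1+\mathcal N_2)$ reads in an oblivious order and $K$ penalty queries. It stores $O(m)$ vectors of $\mathbb R^d$.*

### 5.2 The Online Method

**Theorem 2.** *Let Assumptions 1–3 hold, with $\rho=0$, $\epsilon^2\le L\Delta$ and $1\le m\le\sigma^2/\epsilon^2$. Online SketchSQN stores $O(m)$ vectors and finds an $\epsilon$-stationary point with $K$ penalty queries and*
$$O\Big(m\log(2md)+\frac{m\sigma^2}{\epsilon^2}+\frac{\sigma L\Delta}{\sqrt m\,\epsilon^3}\Big)\ \text{ reads.}$$

The next statement places both methods in the model of Definition 3.

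**Proposition 1.** *Let $\Lambda\ge2$ be an upper bound on $d$, on the number of reads and on $\sup_i|\phi_i'(0)|/\epsilon$. The guarantees of Theorems 1 and 2 can be attained with $O(md\log\Lambda)$ bits of memory.*

### 5.3 The Lower Bound

The number $Q\ge1$ of penalty queries matters only through the dimension condition
$$d\ \ge\ C\big(n+(L\Delta/\epsilon^2)^2\big)\log^2\!\big(nQL\Delta/\epsilon^2\big).\tag{4}$$

**Theorem 3.** *Let $\epsilon^2\le L\Delta/8$ and $1\le m\le cn$, and assume (4). Suppose that an algorithm with $md$ bits of memory, at most $N$ reads and at most $Q$ penalty queries finds an $\epsilon$-stationary point of every finite sum satisfying Assumptions 1 and 2.*

*(a) If its reading order is oblivious, then*
$$N\ge c\Big(n+\mathcal N_1+\frac{\mathcal N_2}{\log^2(2m)}\Big).$$

*(b) If its reading order is adaptive, the same bound holds with $\mathcal N_1$ and $\mathcal N_2$ divided by $m$.*

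*In both parts, the terms $n$ and $\mathcal N_1$ require only instances with squared losses.*

**Theorem 4.** *Let $\sigma^2\ge L\Delta$ and $1\le m\le c\,(L\Delta/(\sigma\epsilon))^2$, and assume (4) with $n=\sigma^2/\epsilon^2$. Suppose that an online algorithm with $md$ bits of memory and at most $Q$ penalty queries finds an $\epsilon$-stationary point of every squared-loss instance satisfying Assumptions 1–3. Then it needs at least $c\,\sigma L\Delta/(\sqrt m\,\epsilon^3)$ reads.*

**Remark 1.** Given $md$ bits with $m\ge C\log\Lambda$, one can run SketchSQN with a sketch of size $\Theta(m/\log\Lambda)$. Theorems 1 and 3(a) then differ by a factor $O(\sqrt{\log\Lambda}+\log^2(2m))$. Theorems 2 and 4 likewise match up to logarithms when $m\le(L\Delta/(\sigma\epsilon))^{2/3}$. On the hard instances $\Lambda$ is polynomial in the problem parameters.

**Remark 2.** Some regularity of $\phi_i''$ is needed for a speedup. If $\rho\ge L^2/(\epsilon\sqrt n)$, Theorem 3(a) shows that SPIDER is optimal up to logarithms among oblivious methods, even those with $cnd$ bits.

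The lower bound works like a cache-miss argument. The data determine $J\asymp m$ secret vectors, each spread over a constant fraction of the samples. The penalty is a long chain, and each of its links opens only near a randomly chosen secret. The memory is too small to keep half of the secrets within reach. A constant fraction of the links therefore cost $\Omega(n)$ reads each.

### 5.4 Computational Complexity

Let $m\le d$. Algorithm 1 costs $O(m^2d)$ operations per block, hence $O(nmd)$ in total. Each computation of $B$ also costs $O(nmd)$. Every other read costs $O(d)$, and each iteration adds $O(md)$ operations and one evaluation of $\nabla r$.

For least squares, $B$ is computed once. If $\nabla r$ costs $O(d)$ and $m=\lceil n^{1/3}\rceil\le d$, the total cost is
$$O\big(n^{4/3}d+n^{1/3}d\,L\Delta\epsilon^{-2}\big),$$
compared with $O(nd+n^{1/2}d\,L\Delta\epsilon^{-2})$ for SPIDER.

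## 6 Conclusion

On nonconvex linear models with regular losses, a secant model of rank $m$ reduces the leading term of SPIDER's complexity by $\sqrt m$. In high dimension and under oblivious sampling, this is the best use of that memory up to logarithms. The factor $m$ between our bounds for adaptive reading orders remains open, as does the online complexity for $m\gg\epsilon^{-2/3}$. The results are theoretical, and we report no experiments.

## Appendix A. Proof of Theorem 1

Let $e_k=v_k-\nabla\mathcal L(x_k)=g_k-\nabla f(x_k)$, and let $\lambda_V=\|(I-VV^\top)\Sigma(I-VV^\top)\|$.

**Lemma 1** ([9]). *Suppose Algorithm 1 processes $N$ samples with second-moment matrix $\hat\Sigma$. Then $\|(I-VV^\top)\hat\Sigma(I-VV^\top)\|\le1/(m+1)$.*

*Proof.* Each shrinking step removes a positive semidefinite matrix of norm at most $\vartheta$ and trace at least $(m+1)\vartheta$. The total trace inserted is at most $N$. Hence $0\preceq N\hat\Sigma-S\preceq\frac N{m+1}I$ at the end. The claim follows since $(I-VV^\top)S=0$. ∎

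**Lemma 2.** *If $\mathbb E\|e_j\|\le\epsilon/5$ for all $j<k$, where $k\le K$, then $\mathbb Ef(x_k)-f^*\le4\Delta$. If this holds with $k=K$, then $\mathbb E\|\nabla f(x_\zeta)\|\le\epsilon$.*

*Proof.* The function $f$ is $2L$-smooth, so (3) gives
$$f(x_{j+1})\le f(x_j)-\tfrac\eta2\|\nabla f(x_j)\|+\tfrac{3\eta}2\|e_j\|+L\eta^2.$$
The first claim follows from $K\eta(0.3\epsilon+\epsilon/16)\le3\Delta$. Summing over $j<K$ gives
$$\mathbb E\|\nabla f(x_\zeta)\|\le\frac{2\Delta}{\eta K}+\frac{3\epsilon}5+2L\eta\le\Big(\frac14+\frac35+\frac18\Big)\epsilon<\epsilon.\qquad∎$$

*The estimator error.* Put $s=s_{k-1}$, and let $\bar c_i$ be the mean of $\phi_i''$ between $a_i^\top x_{k-1}$ and $a_i^\top x_k$. The bracket in (2) equals
$$(\bar c_i-c_i)\,a_i^\top s+c_i\,a_i^\top(I-VV^\top)s.\tag{5}$$
We have $|\bar c_i-c_i|\le4\nu$ in every case:

- If $\rho=0$, the difference is zero.
- If $\rho\epsilon\sqrt n\ge L^2$, it is at most $2L\le2\nu$.
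- Otherwise $\rho\epsilon\le L\nu$, so $\rho\eta\le\nu$. Both iterates are within $q'\eta$ of $\tilde x$, so the difference is at most $\rho(q'+1)\eta\le\nu+2\rho\eta\le3\nu$.

The root mean square of (5) over $i$ is therefore at most $(4\nu+L\sqrt{\lambda_V})\eta$. By Lemma 1 this is at most $5\nu\eta$.

By (1), the conditional mean of $v_k-v_{k-1}$ in (2) is $\nabla\mathcal L(x_k)-\nabla\mathcal L(x_{k-1})$. So between full gradients, $e_k$ is a martingale started at zero, and
$$\mathbb E\|e_k\|^2\le\frac{q-1}b\,25\nu^2\eta^2\le L^2\eta^2=(\epsilon/16)^2.\tag{6}$$
Lemma 2 now gives the accuracy guarantee.

*The number of reads.* The sketch costs $n$ reads. Full gradients cost at most $n+nK/q\le n+5\sqrt n\,\nu K/L$. Since $\sqrt n\,\nu\ge L$, mini-batches cost at most $6\sqrt n\,\nu K/L$. The matrices $B$ cost $n$ reads if $q'=\infty$. Otherwise $\rho\epsilon\sqrt n\le\nu^2$, and they cost at most
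$$n+nK\rho\eta/\nu\le n+\sqrt n\,\nu K/L.$$
The total is $O(n+\sqrt n\,\nu\Delta/\epsilon^2)=O(n+\mathcal N_1+\mathcal N_2)$. ∎

## Appendix B. Proof of Theorem 2

Let $W=(\Sigma+I/m)^{-1/2}$. The matrices $W(a_ia_i^\top+I/m)W$ are positive semidefinite, with mean $I$ and norm at most $m+1$. By the matrix Chernoff bound [17], the average of $N$ independent copies has an eigenvalue below $1/2$ with probability at most $d\,e^{-N/(8(m+1))}$.

Thus, with probability at least $1-1/m$, the samples of the sketch satisfy $\Sigma\preceq2\hat\Sigma+I/m$. In that event Lemma 1 gives $\lambda_V\le3/m$. Since always $\lambda_V\le1$, we get $\mathbb E\lambda_V\le4/m$.

We prove $\mathbb E\|e_k\|\le\epsilon/5$ by induction on $k$. Let $k_0$ be the largest multiple of $q$ not exceeding $k$, and let $B^*=\mathbb E_i[c_ia_ia_i^\top]V$. Then
$$e_k=e_{k_0}+M_k+(B-B^*)V^\top(x_k-x_{k_0}),$$
where $M_k$ is the sum of the centered mini-batch terms since $k_0$. We bound the three terms.

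- Lemma 2 and Assumption 3 give $\mathbb E\|e_{k_0}\|^2\le5\sigma^2/n\le(\epsilon/16)^2$.
- The mean square of (5) is at most $L^2\eta^2\,\mathbb E\lambda_V\le4\nu^2\eta^2$. As in (6), $\mathbb E\|M_k\|\le\epsilon/16$.
- We have $\mathbb E\|B-B^*\|_F\le L/\sqrt{mn}$, and always $\|x_k-x_{k_0}\|\le(q-1)\eta\le\sqrt{mn}\,\eta/5$. So the last term has expected norm at most $\epsilon/80$.

The sum is below $0.14\epsilon$. This closes the induction, and Lemma 2 applies. The number of reads is $O(m\log(2md)+mn+\sqrt{n/m}\,K)$, which is the stated bound. ∎

## Appendix C. Proof of Proposition 1

Measure iterates in units of $\eta$, $v_k$ in units of $\epsilon$, and $B$ in units of $L$. Store the sketch as a factor with at most $2m$ columns. There are $O(md)$ stored entries, partial sums included, and each is bounded by a fixed power of $\Lambda$. After each read, round them toward zero on a grid of mesh $\Lambda^{-C}$.

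For large $C$, the total perturbation of $S$ in nuclear norm is below any prescribed inverse power of $\Lambda$. The proof of Lemma 1 then gives $1/m$ in place of $1/(m+1)$, which is all that we used. The final factor is kept, and $V$ is recomputed from it exactly within each step.

A default step rounded toward zero still satisfies (3), and the iterates are exact sums of rounded steps. The rounding errors of $v_k$ and $B$ enter $e_k$ additively and contribute at most $\epsilon/100$. Both proofs above leave this much room below $\epsilon/5$. ∎

## Appendix D. Proof of Theorem 3

We use the chain of Carmon et al. [4] and smooth progress indicators in the style of [1]. Cutting a computation into rounds and taking a union bound over memory states goes back to Borodin and Cook [3]. Forcing a method to relearn the same information many times is also the strategy of [10]. Hiding a weak signal across many components appears in [13].

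We may assume that the algorithm is defined, and respects its budgets, on all inputs.

### D.1 The Term $n$

Take $r=0$, let every $a_i$ be the first coordinate vector, and let $\phi_i(t)=\frac L2(t-y_i)^2$. All labels $y_i$ are zero except one at a uniformly random index, which equals $\pm4n\epsilon/L$ with a random sign. Then $\partial_1f(x)=Lx_1\mp4\epsilon$, and the initial gap is $8\epsilon^2/L\le\Delta$.

An algorithm with $N\le n/2$ misses the special sample with probability at least $1/2$. Its output is then independent of the sign, so $\mathbb E\|\nabla f(\hat x)\|\ge2\epsilon$. Hence $N>n/2$.

### D.2 The Hard Instance

We first work in normalized variables $(p,u,w)$ and write $y=(u,w)$. The chain length $T\ge2$ is fixed in Section D.5. The block $p$ has dimension $Td_1$, where $d_1=\lceil CT\log(2QT)\rceil$. The block $u$ has dimension at most $J$, defined next. The block $w$ takes the remaining $D$ coordinates. Condition (4) will ensure $D\ge d/2$.

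**Secrets.** Let $J=2^h\in[8m,16m)$, and index the secrets by $j\in\{0,1\}^h$. Let $n_0\in[n/4,n/2]$ be a multiple of $J$. Let $\omega_1,\dots,\omega_{n_0}$ list every element of $\{0,1\}^h$ equally often. The matrix with entries $G_{ij}=(-1)^{\omega_i^\top j}/\sqrt{n_0}$ satisfies $G^\top G=I_J$.

Draw independent vectors $z_i,z_j'\sim N(0,I_D/D)$, and let $Z\in\mathbb R^{n_0\times D}$ have rows $z_i$. Define
$$X_j=\sum_iG_{ij}z_i,\qquad Y_j=X_j+\delta z'_j,\qquad\delta=e^{-5}/64.$$

We treat two cases together. Case I gives $\mathcal N_1$, and Case II gives $\mathcal N_2$.

- **Case I.** Let $u\in\mathbb R^J$ and $g(u)=Gu$. Let $u_j$ be the $j$-th coordinate vector and $U=1$. Put $E(y)=\frac12\sqrt{J/n_0}\,\|Zw\|^2$.
- **Case II.** Let $u\in\mathbb R^h$ and $g_i(u)=\cos(\omega_i^\top u/\sqrt h)/\sqrt{n_0}$. Let $u_j=\pi\sqrt h\,j$ and $U=\pi h$. Put $E(y)=\sum_ig_i(u)\,(z_i^\top w-\sin z_i^\top w)$.

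In both cases $g$ is 1-Lipschitz and $\|u_j\|\le U$. The map $A(u)=Z^\top g(u)$ satisfies $A(u_j)=X_j$.

**The chain.** We use the following facts from [4, Lemmas 1–3]. There are smooth functions $\Psi,\Phi$, bounded together with their first two derivatives, with $\Psi=0$ on $(-\infty,1/2]$. Define
$$F_T(\theta)=-\Psi(1)\Phi(\theta_1)+\sum_{t=2}^T\lambda_t(\theta),\qquad
\lambda_t(\theta)=\Psi(-\theta_{t-1})\Phi(-\theta_t)-\Psi(\theta_{t-1})\Phi(\theta_t).$$
Then $F_T(0)-\inf F_T\le12T$, $\|\nabla F_T\|\le23\sqrt T$, and $\nabla F_T$ is $C$-Lipschitz. If $|\theta_T|<1$, some index $t$ has $|\theta_t|<1$ and $|\partial_tF_T(\theta)|>1$.

For $R>0$, let $\operatorname{cl}_R$ be a smooth radial 1-Lipschitz map that is the identity on the ball of radius $2R$, has norm at most $3R$, and has second derivative at most $C/R$. Split $p$ into $T$ blocks of size $d_1$. Let $\mathbf b_t$ be a uniform unit vector in the $t$-th block, independent of everything else. With $R=24\sqrt T$, set
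$$\theta_t(p)=\langle\mathbf b_t,\operatorname{cl}_R(p)\rangle,\qquad H(p)=F_T(\theta(p))+\tfrac12(\|p\|-R)_+^2.$$
The gradient of $H$ is $C$-Lipschitz, and
$$|\theta_T(p)|<1\ \Longrightarrow\ \|\nabla H(p)\|>1/2.\tag{7}$$
Indeed, if $\|p\|<2R$, then for the index $t$ above, $\langle\nabla H,\mathbf b_t\rangle=\partial_tF_T+(1-R/\|p\|)_+\theta_t$ has modulus above $1/2$. If $\|p\|\ge2R$, then $\|\nabla H\|\ge R-23\sqrt T\ge1$.

**Locks.** Fix a smooth even function $\Gamma:\mathbb R\to[0,1]$ that vanishes on $[-1/8,1/8]$ and equals 1 outside $(-1/4,1/4)$. For $2\le t\le T$ define
$$W_t=\sum_{s\ge t}\Gamma(\theta_s)^2,\qquad
\tilde\lambda_t=\big(1-\Gamma(W_t)\big)\lambda_t,\qquad
\chi_t=\big(1-\Gamma(W_t/2)\big)\Gamma(\theta_{t-1}/2).$$
These functions have three properties.

- On the support of $\chi_t$ we have $W_t\le1/2$ and $|\theta_{t-1}|\ge1/4$. The latter forces $W_s\ge1$ for all $s<t$. So the supports of the $\chi_t$ are disjoint.
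- On the support of $\tilde\lambda_t$ we have $W_t\le1/4$ and $|\theta_{t-1}|\ge1/2$. So $\chi_t=1$ there.
- We have $\|\nabla W_t\|^2\le CW_t$, and $\nabla^2W_t$ is diagonal and bounded. So $\tilde\lambda_t$ and $\chi_t$ are bounded by absolute constants, together with their first two derivatives.

Draw independent uniform requests $j_2,j_3,\ldots\in\{0,1\}^h$. Let $\gamma(v)=\Gamma(\|v\|/(32\delta))$, which is 0 for $\|v\|\le4\delta$ and 1 for $\|v\|\ge8\delta$. Define
$$\bar u(p)=\sum_{t=2}^T\chi_t(\theta(p))\,u_{j_t},\qquad
\Xi(p,w)=\sum_{t=2}^T\tilde\lambda_t(\theta(p))\,\gamma(w-Y_{j_t}),$$
$$\Upsilon(p,u)=\tfrac12\|u\|^2-\langle\operatorname{cl}_U(u),\bar u(p)\rangle+\tfrac12\|\bar u(p)\|^2\ \ge0.$$
The term $\Upsilon$ pulls $u$ toward the current request. Subtracting $\Xi$ cancels the next link unless $w$ is near the requested secret.

We have $\|\bar u\|\le U$. Choose an absolute constant $C_1\ge1$ such that $\|\nabla_w\Xi\|\le C_1$ and $\bar u$ is $C_1U$-Lipschitz. Set
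$$\kappa=6C_1/\delta,\qquad\epsilon_0=1/(24C_1U),\qquad\beta=\epsilon_0/(20\kappa).$$
The normalized penalty and objective are
$$P=H-\Xi+\kappa\big[\tfrac12\|w\|^2+\tfrac12\|g(u)\|^2+\Upsilon\big],\qquad 
F=P+\kappa\big[E-\langle Zw,g(u)\rangle\big].$$
The gradient of $P$ is $CU^2$-Lipschitz. The function $P$ depends on $Z$ only through the factors $\gamma(w-Y_j)$.

### D.3 Stationary Points Lie at the End of the Chain

Let $\mathcal G$ be the event that $\|ZZ^\top-I\|\le\beta$ and $\|z'_j\|\le2$ for all $j$. The singular values of $Z$ lie within $2\sqrt{n_0/D}$ of 1 with probability at least $1-2e^{-n_0/2}$ [18, Corollary 5.35]. Also $\Pr(\|z_j'\|>2)\le e^{-D/2}$. Hence $\Pr(\mathcal G)\ge19/20$ when $D\ge CnU^2$.

Assume $\mathcal G$ in this subsection. Then $\|Z\|\le2$. With $E'=E+\frac12g^\top(I-ZZ^\top)g$ we can write
$$F=H-\Xi+\kappa\big[\tfrac12\|w-A(u)\|^2+\Upsilon+E'\big].\tag{8}$$
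Since $m\le cn$, we have $4\sqrt{J/n_0}\le\beta$ in Case I and $4/\sqrt{n_0}\le\beta$ in Case II. Using $|t-\sin t|\le t^2$ and $1-\cos t\le|t|$, we obtain the following bounds.

- In Case I, $|E'|\le\beta\|y\|^2$ and $\|\nabla E'\|\le\beta\|y\|$.
- In Case II, $|E'|$ and $\|\nabla_uE'\|$ are at most $\beta(1+\|w\|^2)$, and $\|\nabla_wE'\|\le\beta\|w\|$.

**Lemma 3.** *On $\mathcal G$ we have $F(0)-\inf F\le C_2T$ for an absolute constant $C_2$. Moreover, $\|\nabla F(p,u,w)\|\le\epsilon_0$ implies $|\theta_T(p)|\ge1$.*

*Proof.* In Case I, $A$ is linear with norm at most 2, so $\|y\|^2\le9(\|u\|^2+\|w-Au\|^2)$. The bracket in (8) is then at least $(\frac1{18}-\beta)\|y\|^2-\|y\|$. In Case II, $\|A(u)\|\le2$, and the bracket is at least $\frac12(\|w\|-2)_+^2-\beta(1+\|w\|^2)$. In both cases it is at least $-C$, and at the origin it is at most $1/2$. Since $|\Xi|\le C$, the first claim follows.

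Now suppose $\|\nabla F\|\le\epsilon_0$. We first show that $\|\nabla E'\|\le20\beta=\epsilon_0/\kappa$. In Case I, whenever $\|y\|\ge20$,
$$\langle\nabla_yF,y\rangle\ge\kappa\big[(\tfrac19-\beta)\|y\|^2-\|y\|\big]-C_1\|y\|>\|y\|.\tag{9}$$
So $\|y\|<20$, and the bound follows. In Case II, the $w$-component of $\nabla F$ gives $\|w\|\le2+(1+C_1)/\kappa+\beta\|w\|$. So $\|w\|\le3$, and the bound follows again.

Put $\vartheta=\|\nabla_w\Xi\|\le C_1$. Since $A$ is 2-Lipschitz, the $w$- and $u$-components of $\nabla F$ give
$$\kappa\|w-A(u)\|\le\vartheta+2\epsilon_0,\qquad\kappa\|\nabla_u\Upsilon\|\le2\vartheta+6\epsilon_0.\tag{10}$$
Because $\|\nabla_u\Upsilon\|\ge\|u\|-U$, we get $\|u\|<2U$. Hence $\Upsilon=\frac12\|u-\bar u(p)\|^2$ near the point, and (10) yields
$$\|w-A(\bar u(p))\|\le(5\vartheta+14\epsilon_0)/\kappa\le\delta.$$

If $\theta(p)$ lies in the support of some $\tilde\lambda_t$, then $\bar u(p)=u_{j_t}$, and so $\|w-Y_{j_t}\|\le3\delta$. It follows that $\Xi$ vanishes in a neighborhood of the point, and $\vartheta=0$. Applying (10) once more,
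$$\|\nabla H(p)\|\le\epsilon_0+\kappa C_1U\|u-\bar u(p)\|\le\epsilon_0+6C_1U\epsilon_0<1/2.$$
Now (7) gives the second claim. ∎

### D.4 Progress along the Chain Is Slow

In this subsection we do not condition on $\mathcal G$. The instances of Section D.5 have two properties. A read reveals at most one row of $Z$ and nothing else that is random. A penalty query is equivalent to a query of $P$. We count the output as one additional query.

A query $(p,u,w)$ *hits* $j$ if $\|w-Y_j\|\le8\delta$. If it does not hit $j$, then $\gamma(\cdot-Y_j)=1$ near $w$.

Let $P_t$ be obtained from $P$ by deleting $\lambda_s$ and $\tilde\lambda_s$ for $s\ge t$, deleting $\chi_s$ for $s>t$, and dropping $\theta_t,\dots,\theta_T$ from all the sums $W_s$. Among the directions and requests, $P_t$ involves only $\mathbf b_1,\dots,\mathbf b_{t-1}$ and $j_2,\dots,j_t$. Near any point with $\max_{s\ge t}|\theta_s|<1/8$,
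$$P=P_t+\lambda_t\cdot\big(1-\gamma(w-Y_{j_t})\big).\tag{11}$$

The *ideal oracle* keeps a stage $t$, initially 2. It answers each query using the right side of (11). If the query hits $j_t$, it then *advances* to stage $t+1$. The ideal run stops if stage $T+1$ is reached.

Call a query made in stage $t$ *lucky* if $\max_{s\ge t}|\theta_s|\ge1/8$. The real and ideal runs agree up to the first lucky query.

In the ideal run, given the history before a query in stage $t$, the vectors $\mathbf b_t,\dots,\mathbf b_T$ are still independent and uniform. By the spherical cap bound, that query is lucky with probability at most $2T\exp(-d_1/(2(24R)^2))$. By the choice of $d_1$,
$$\Pr(\text{some query is lucky})\le1/20.\tag{12}$$

Divide the steps into *rounds* of $n_0/2$ reads. Fix the seed, the vectors $\mathbf b_t$ and a round. Take a memory state $\mathfrak s$ and a set $I\subseteq\{1,\dots,n_0\}$ with $|I|\le n_0/2$.

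Consider all ideal executions of this round that start from $\mathfrak s$, over **every** starting stage and **every** sequence $(j_2,\dots,j_T)$. Abort an execution if it tries to read a row outside $I$. Let $\mathcal H(\mathfrak s,I)$ be the set of indices hit in at least one of these executions. This set does not depend on the actual requests.

**Lemma 4.** *Suppose $D\ge d/2$ and $D\ge C(n+T\log J+\log Q)$. With probability at least $1-e^{-JD/2}$, we have $|\mathcal H(\mathfrak s,I)|<J/2$ for all $\mathfrak s$ and $I$.*

*Proof.* Fix $\mathfrak s$ and $I$, and condition on the rows $Z_I$. Concatenate all the executions into one deterministic procedure. It makes at most $Q'=(Q+1)TJ^T$ queries.

Put $k=J/2$. If the procedure hits $k$ distinct indices, list the first $k$ of them as $i_1,\dots,i_k$ in order of first hit, breaking ties by a fixed rule. Record also the number of the query that first hits each. There are at most $(JQ')^k$ such lists. Fix one.

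Before the first hit of $i_l$, only $i_1,\dots,i_{l-1}$ can have been hit. Up to that query, the procedure can therefore be simulated with all other factors $\gamma$ replaced by 1. So if this list occurs, then
$$\|Y_{i_l}-w_l(Y_{i_1},\dots,Y_{i_{l-1}})\|\le8\delta\qquad(l=1,\dots,k)$$
for fixed measurable functions $w_l$. By Fubini's theorem, the set of tuples satisfying these inequalities has the volume of a product of $k$ balls of radius $8\delta$. This volume is at most
$$(2\pi e/D)^{kD/2}(8\delta)^{kD}.$$

Given $Z_I$, the $D$ coordinate slices of $(Y_{i_1},\dots,Y_{i_k})$ are independent Gaussian vectors in $\mathbb R^k$. Each has covariance $((1+\delta^2)I_k-\Omega)/D$, where $\Omega$ is the Gram matrix of columns $i_1,\dots,i_k$ of $G$ restricted to the rows in $I$. We have $0\preceq\Omega\preceq I_k$ and $\operatorname{tr}\Omega=k|I|/n_0\le k/2$.

Concavity gives $\log(1+\delta^2-x)\ge x\log\delta^2$ on $[0,1]$. Hence $\det((1+\delta^2)I_k-\Omega)\ge\delta^k$, and the joint density is at most $(D/(2\pi\delta))^{kD/2}$. Multiplying by the volume, the fixed list has probability at most
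$$(64e\delta)^{kD/2}=e^{-JD}.$$

There are $2^{md}\le e^{JD/4}$ states. There are at most $2^{n_0}(JQ')^k\le e^{JD/4}$ choices of $I$ and of the list. A union bound completes the proof. ∎

**Lemma 5.** *Put $a=2$ for an oblivious order and $a=J$ for an adaptive one. Suppose $D$ satisfies the conditions above and $8N/n+1\le(T-1)/(5a)$. Then, with probability greater than $1/2$, the event $\mathcal G$ holds and $\|\nabla F\|>\epsilon_0$ at the output.*

*Proof.* There are at most $8N/n+1\le T$ rounds. The conclusion of Lemma 4 holds for all of them with probability at least $19/20$. This event is independent of the requests. Condition on all randomness except the requests, and assume that the event holds.

Consider a round of the ideal run that starts in stage $t$ with state $\mathfrak s$. Given the past, $j_{t+1},j_{t+2},\dots$ are independent and uniform.

If the order is oblivious, the set $I$ of rows read in this round is already fixed. To advance $l+1$ times, the round needs $j_{t+1},\dots,j_{t+l}\in\mathcal H(\mathfrak s,I)$. This has probability at most $2^{-l}$. So the expected number of advances is at most 2.

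If the order is adaptive, the round still hits fewer than $J/2$ distinct indices, whichever rows it reads. The expected time for $j_t,j_{t+1},\dots$ to show $J/2$ distinct values is at most $J$. So the expected number of advances is at most $J$.

Reaching stage $T+1$ takes $T-1$ advances. By Markov's inequality this has probability at most $1/5$. If it does not happen and no query is lucky, the real output has $|\theta_T|<1/8$, and Lemma 3 applies on $\mathcal G$. Including (12), the failure probabilities add up to at most $3/20+1/5<1/2$. ∎

### D.5 Realization as a Linear Model

For a scale $\mu\in(0,L]$ specified below, set
$$\tau=\frac{2\epsilon}{\mu\epsilon_0},\qquad T=\Big\lfloor\frac\Delta{C_2\mu\tau^2}\Big\rfloor,\qquad f(x)=\mu\tau^2F(x/\tau),$$
and write $x=\tau(p,u,w)$. Then $T\le L\Delta/\epsilon^2$, so (4) implies all the conditions imposed on $D$. On $\mathcal G$, Assumption 1 holds, and $\|\nabla F\|>\epsilon_0$ means $\|\nabla f\|>2\epsilon$.

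It remains to write $f$ in the form (P). Samples not listed below have $a_i=0$ and $\phi_i(t)=Lt^2/2$. On $\mathcal G$, all the features listed have norm at most 1.

**Case I.** Let $G_i$ be the $i$-th row of $G$. For $i\le n_0$ take
$$a_i=\tfrac13\big(0,\sqrt{n_0/J}\,G_i,-z_i\big),\qquad\phi_i(t)=\tfrac L2t^2,\qquad\mu=\frac L{9\kappa n}\sqrt{\frac{n_0}J}\asymp\frac L{\sqrt{nm}}.$$
Expanding the squares gives
$$\mathcal L(x)=\mu\tau^2\kappa\big[E-\langle Zw,Gu\rangle\big]+\frac{Ln_0\tau^2}{18nJ}\|u\|^2.$$
Thus $f=\mathcal L+r$ with $r=\mu\tau^2P-\frac{Ln_0\tau^2}{18nJ}\|u\|^2$. Since $n\ge1/c$, the Lipschitz constant of $\nabla r$ is at most $C\mu+L/144\le3L/4$.

**Case II** ($\rho>0$). For $i\le n_0$ take two samples,
$$a_{i,\pm}=\tfrac13\big(0,\omega_i/\sqrt h,\pm z_i\big),\qquad\phi_{i,\pm}(t)=\mp\frac{\mu\kappa\tau^2n}{2\sqrt{n_0}}\sin\frac{3t}\tau.$$
The identity $\sin(\alpha+\alpha')-\sin(\alpha-\alpha')=2\cos\alpha\sin\alpha'$ gives
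$$\mathcal L(x)=\mu\tau^2\kappa\big[E-\langle Zw,g(u)\rangle\big].$$
Thus $r=\mu\tau^2P$. We have $|\phi''|\le C\mu\sqrt n$ and $|\phi'''|\le C\mu^2\sqrt n/\epsilon$. The Lipschitz constant of $\nabla r$ is at most $C\mu U^2\le C'\mu\sqrt n$. Assumption 2 therefore holds for
$$\mu=c\min\big\{L/\sqrt n,\ (\rho\epsilon/\sqrt n)^{1/2}\big\}.$$

In either case, if the hypothesis of Lemma 5 held, some instance in $\mathcal G$ would have $\mathbb E\|\nabla f(\hat x)\|>\epsilon$. Hence
$$8N/n+1>(T-1)/(5a),\tag{13}$$
which is also trivially true when $T<2$. Together with $N>n/2$, this gives
$$N\ge c\Big(n+\frac{n\mu\Delta}{aU^2\epsilon^2}\Big).$$
In Case I, $n\mu\Delta/\epsilon^2\asymp\mathcal N_1$ and $U=1$. In Case II, $n\mu\Delta/\epsilon^2\asymp\mathcal N_2$ and $U\asymp\log(2m)$. Taking $a=2$ proves (a), and taking $a=J<16m$ proves (b). ∎

## Appendix E. Proof of Theorem 4

Use Case I with $n=\lfloor c_1\sigma^2/\epsilon^2\rfloor$ for a small constant $c_1$, and let $\mathbb P$ be uniform on its $n$ samples. Independent sampling is an oblivious order. Add to $r$ the known function
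$$r_0=\frac{L\tau^2}8(\|y\|-20)_+^2,$$
whose gradient in $x$ is $L/4$-Lipschitz.

By (9), this creates no new points with $\|\nabla f\|\le2\epsilon$. The original objective is coercive, and by (9) its minimizers have $\|y\|<20$. So $f^*$ is unchanged, and the new objective satisfies $f(x)-f^*\ge r_0$.

It remains to check Assumption 3. On $\mathcal G$,
$$\mathbb E_i\,\phi_i'(a_i^\top x)^2\le\frac{2L^2\tau^2}{9n}\Big(\frac{n_0}J\|u\|^2+4\|w\|^2\Big)\le\frac{L^2\tau^2}{9J}\|y\|^2.$$
Since $L^2\tau^2/J\le Cn\epsilon^2$, the right side is at most $\sigma^2$ when $\|y\|\le40$ and $c_1$ is small. When $\|y\|>40$, the condition $\sigma^2\ge L\Delta$ gives
$$\sigma^2\,\frac{f(x)-f^*}\Delta\ge Lr_0\ge\frac{L^2\tau^2\|y\|^2}{32}.$$
This exceeds the right side because $J\ge8$.

The hypothesis on $m$ ensures that $m\le cn$ and that $T\asymp L\Delta/(\sigma\epsilon\sqrt m)$ exceeds a large constant. Inequality (13) with $a=2$ then gives $N\ge cnT\ge c'\sigma L\Delta/(\sqrt m\,\epsilon^3)$. ∎

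## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963.

[3] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[5] X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534.

[6] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[7] A. Gonen, F. Orabona, S. Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. *ICML*, 2016.

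[8] R. Gower, N. Le Roux, F. Bach. Tracking the gradients using the Hessian: a new look at variance reducing stochastic methods. *AISTATS*, 2018.

[9] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

[10] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.

[11] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.

[12] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[13] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[14] S. Reddi, A. Hefny, S. Sra, B. Póczos, A. Smola. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016.

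[15] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544.

[16] Z. Shen, P. Zhou, C. Fang, A. Ribeiro. A stochastic trust region method for non-convex minimization. Preprint, 2019.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[19] X. Wang, S. Ma, D. Goldfarb, W. Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. *SIAM J. Optim.*, 2017.

[20] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202.

[21] Q. Zhang, F. Huang, C. Deng, H. Huang. Faster stochastic quasi-Newton methods. arXiv:2004.06479.
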